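# The Sample Complexity of Tight Risk Control for Non-Monotonic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one parameter and one monotonic loss, conformal risk control places the population risk near its target using a number of samples that does not depend on the loss. We determine what the same guarantee costs for $d$ parameters and $d$ losses that are only $L$-Lipschitz. To bring every risk within ten percent of a target $\alpha$, the optimal sample size has order $(\log\log L)/\alpha$ when $d=1$ and $(d\log L)/\alpha$ when $d\ge2$. Making every loss monotonic in every parameter saves exactly one dimension. Thus two monotonic risks admit no guarantee free of $L$, and three are as hard as the general case. In contrast, if the population risk is a monotone operator, the optimal dependence on $L$ is $\log\log L$ in every dimension, however the individual losses behave.

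## 1 Introduction

Let $Z_1,\dots,Z_n$ be an i.i.d. calibration sample, and let $\ell(z;\theta)\in[0,1]^d$ be a vector of losses indexed by $\theta\in[0,1]^d$. Each loss has a parameter that can push it to either extreme:

$$\ell_j(z;\theta)=1\ \text{ if }\theta_j=0,\qquad \ell_j(z;\theta)=0\ \text{ if }\theta_j=1. \tag{1}$$

Write $R(\theta)=\mathbb E[\ell(Z;\theta)]$ for the population risk and $\hat R$ for the empirical risk, and fix a target $\alpha\in(0,1/2]$. For continuous losses, the Poincaré–Miranda theorem [Mir40] shows that $R(\theta)=\alpha\mathbf 1$ has a solution under every distribution. We want to find an approximate solution from the sample, that is, a parameter $\hat\theta$ with

$$\mathbb P\left(\|R(\hat\theta)-\alpha\mathbf 1\|_\infty\le\epsilon\right)\ge1-\delta. \tag{2}$$

We refer to (2) as tight risk control. Lowering the target by $\epsilon$ gives a rule that is valid and wastes at most $2\epsilon$ of each risk budget. The guarantee is training-conditional, as in [Vov12, BAL+21]. Tightness on average over the sample would say little: drawing each $\hat\theta_j$ from a Bernoulli$(1-\alpha)$ distribution gives $\mathbb E[R(\hat\theta)]=\alpha\mathbf 1$ without any data.

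Conformal risk control [ABF+24] achieves (2) when $d=1$ and the loss is nonincreasing. Angelopoulos [Ang26] extended its in-expectation guarantee to non-monotonic losses and vector parameters. That extension applies to algorithms that are stable relative to a reference algorithm, such as an exact root finder, and it leaves open what is achievable when stability is not given.

Other available guarantees pay for a union bound over a grid [Ang26, Proposition 2; ABC+25; ALG26], or impose slope or stability conditions [Ang26, Proposition 3; PFP+26]. Fixed-sequence testing [ABC+25] needs neither, but it certifies only the upper half of (2).

Our main result gives the sample complexity of (2) over all algorithms. Let $n_d(L,\epsilon)$ be the least $n$ for which some algorithm achieves (2) with $\delta=1/3$, for every distribution and every loss that satisfies (1) and is $L$-Lipschitz in $\theta$ for the norm $\|\cdot\|_\infty$. The algorithm may be randomized, and it sees each function $\ell(Z_i;\cdot)$ in full. Define $n_d^{\downarrow}(L,\epsilon)$ in the same way for losses whose every component is nonincreasing in every coordinate of $\theta$. Finally, put

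$$\Lambda_0(L)=1,\qquad \Lambda_1(L)=\log\log L,\qquad \Lambda_d(L)=d\log L\quad(d\ge2).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $\epsilon=\alpha/10$ and $L\ge\max\{Cd^2,1/\alpha\}$,*

$$n_d(L,\epsilon)\asymp\frac{\Lambda_d(L)}{\alpha}\qquad\text{and}\qquad n_d^{\downarrow}(L,\epsilon)\asymp\frac{\Lambda_{d-1}(L)}{\alpha},$$

*where $\asymp$ hides absolute constants. The lower bound on $n_1$ holds even if $R$ is known to be nonincreasing.*

In units of $1/\alpha$, the theorem reads as follows.

| Losses | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Non-monotonic | $\log\log L$ | $\log L$ | $d\log L$ |
| Monotonic in every coordinate | $1$ | $\log\log L$ | $d\log L$ |

For one parameter, the factor $\log L$ from a union bound can be reduced exponentially, with no condition on how the risk crosses $\alpha$. It cannot be removed. For two or more non-monotonic risks, the union bound is optimal, so no stabilization or bootstrap correction can improve the order of the sample size.

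Coordinatewise monotonicity is therefore of little help in higher dimensions. Our second result identifies a condition that does help. A map $F$ is a *monotone operator* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Gradients of convex functions are the main example.

**Theorem 2.** *Let $g(z;\theta)\in\mathbb R^d$ satisfy $\|g(z;\theta)\|_2\le1$ for all $z$ and all $\theta\in\mathbb R^d$. Suppose $F(\theta)=\mathbb E[g(Z;\theta)]$ is a monotone operator, is $L$-Lipschitz for $\|\cdot\|_2$ with $L\ge3$, and has a zero in the unit ball. For $\epsilon,\delta\in(0,1/2]$, there is an algorithm with $\mathbb P(\|F(\hat\theta)\|_2\le\epsilon)\ge1-\delta$ whenever*

$$n\ge\frac{Cd^4}{\epsilon^2}\left(\log\log L+d\log\frac d\epsilon+\log\frac1\delta\right).$$

The individual functions $g(z;\cdot)$ need not be monotone or even continuous. For comparison, the gradient guarantee of [Ang26, Proposition 7] and the $O(\epsilon^{-2}\log^3(L/\epsilon))$ sample bound of Foster et al. [FSS+19] both require each individual loss to be convex. The bound of Foster et al. is dimension-free. In fixed dimension, Theorem 2 drops individual convexity and improves the dependence on smoothness exponentially, and Corollary 2 shows that this dependence is optimal. For individually convex losses without smoothness, see [ADS26a, ADS26b].

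Theorem 2 is proved in the appendix. Theorem 1 is assembled from the results below.

*Proof of Theorem 1.* Since $L\ge1/\alpha$, we have $\Lambda_d(L/\epsilon)\asymp\Lambda_d(L)$. Proposition 2 bounds $n_d$ from above, and also $n_d^\downarrow$ for $d\ge3$. Propositions 1 and 3 bound $n_1^\downarrow$ and $n_2^\downarrow$.

Corollary 1 gives the lower bounds on $n_d$ and $n_1^\downarrow$, including the claim about nonincreasing $R$. For $d\ge2$, Proposition 6 gives $n_d^\downarrow(L,\epsilon)\ge n_{d-1}(L/(2d+1),2\epsilon)$. Since $L/(2d+1)\ge\sqrt L$, Corollary 1 applies again. ∎

### 1.1 One Monotonic Loss Needs Only Two Test Points

We first recall the classical argument, in the form that the other upper bounds will follow.

**Proposition 1.** *Let $d=1$, let $\ell$ be continuous, nonincreasing and satisfy (1), and let $\epsilon\le\alpha$. Any solution of $\hat R(\hat\theta)=\alpha$ satisfies (2) once $n\ge6\alpha\epsilon^{-2}\log(2/\delta)$.*

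*Proof.* Fix $\theta_\pm$ with $R(\theta_\pm)=\alpha\pm\epsilon$. At both points the loss has variance at most $2\alpha$. By Bernstein's inequality, $\hat R(\theta_+)>\alpha>\hat R(\theta_-)$ except with probability $2\exp(-n\epsilon^2/(6\alpha))$. On that event, monotonicity gives $\theta_+<\hat\theta<\theta_-$. ∎

The proof needs accuracy only on a small set of *test points*. This set may depend on the unknown distribution, provided it does not depend on the sample. Each algorithm below is designed to have such a set.

## 2 Methods

### 2.1 Setup and Notation

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Lipschitz constants refer to $\|\cdot\|_\infty$, except in Theorem 2. We write $\operatorname{clip}(x;u,v)$ for the projection of $x$ onto $[u,v]$.

For the upper bounds it is convenient to truncate the risk. Define, componentwise,

$$F=\alpha-\min\{R,2\alpha\},\qquad \hat F=\alpha-\min\{\hat R,2\alpha\}.$$

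Then $F$ is $L$-Lipschitz, $F_j=-\alpha$ when $\theta_j=0$, and $F_j=\alpha$ when $\theta_j=1$. For $\epsilon<\alpha$, the event in (2) is the event $\|F(\hat\theta)\|_\infty\le\epsilon$. For fixed $\theta$ and $j$, and for $\tau\le\alpha$,

$$\mathbb P\left(|\hat F_j(\theta)-F_j(\theta)|>\tau\right)\le2\exp\left(-\frac{n\tau^2}{6\alpha}\right). \tag{3}$$

This follows from Bernstein's inequality if $R_j(\theta)\le2\alpha$, and from the multiplicative Chernoff bound for the lower tail otherwise.

In Section 2.2 we take $\epsilon\le\alpha/5$, $\tau=\epsilon/5$ and $k=\lceil\log_2(L/\tau)\rceil$. The sample is *accurate* on a set if $\|\hat F-F\|_\infty\le\tau$ at each of its points.

### 2.2 Algorithms

#### 2.2.1 General Losses

The basic step is a bisection that halts whenever the sign is in doubt. Given endpoints $a,b\in[0,1]^d$, the procedure $\mathrm{Bis}_j(a,b)$ examines their midpoint $y$:

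- If $|\hat F_j(y)|\le\tau$, it returns $y$.
- If $\hat F_j(y)<-\tau$, it replaces $a$ by $y$ and repeats.
- If $\hat F_j(y)>\tau$, it replaces $b$ by $y$ and repeats.

If it has not stopped earlier, it returns the $k$th midpoint. Halting at the first ambiguous answer is the idea behind the between-thresholds technique in differential privacy [BSU17]. Unlike noisy binary search [KK07], every step here reuses the same sample.

Let $P_j(a,b)$ be the $k$ midpoints of the population bisection, which replaces $a$ when $F_j(y)\le0$ and replaces $b$ otherwise.

**Lemma 1.** *Suppose $F_j(a)\le0\le F_j(b)$ and the sample is accurate on $P_j(a,b)$. Then $\mathrm{Bis}_j(a,b)$ visits an initial segment of $P_j(a,b)$, and its output satisfies $|F_j|\le2\tau$.*

*Proof.* At a point of $P_j(a,b)$ where the procedure continues, $\hat F_j$ has the sign of $F_j$, so the two bisections make the same move. If the procedure halts early, then $|F_j|\le2\tau$ there. Otherwise its output is within $2^{-k}$ of a zero of $F_j$, so $|F_j|\le L2^{-k}\le\tau$. ∎

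**Proposition 2.** *Suppose (1) holds and $R$ is $L$-Lipschitz. Then (2) is achievable with*

$$n\ge C\alpha\epsilon^{-2}\left(\Lambda_d(L/\epsilon)+\log(1/\delta)\right).$$

*Proof.* For $d=1$, run $\mathrm{Bis}_1(0,1)$, and apply (3) to the $k$ points of $P_1(0,1)$. For $d\ge2$, minimize $\|\hat F\|_\infty$ over a grid of mesh at most $\tau/L$ with at most $(CL/\tau)^d$ points. Since $F$ has a zero, some grid point has $\|F\|_\infty\le\tau$. If the sample is accurate on the grid, the output has $\|F\|_\infty\le3\tau$. ∎

The one-dimensional argument also applies to an arbitrary bounded loss satisfying (1) on $Q$ ordered thresholds. The search then ends either at a threshold with $|F|\le2\tau$ or at two adjacent thresholds between which $R$ crosses $\alpha$. The Bonferroni factor is $\lceil\log_2Q\rceil$ instead of $Q$. The crossing found need not be the leftmost one.

#### 2.2.2 Two Monotonic Losses

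With two parameters we nest one bisection inside another. The inner search may stop at a sample-dependent point, and we must keep this from affecting the path of the outer search.

**Proposition 3.** *Let $d=2$. Suppose (1) holds, $R$ is $L$-Lipschitz, and $R_2$ is nonincreasing in $\theta_2$. Then (2) is achievable with*

$$n\ge C\alpha\epsilon^{-2}\left(\log\log(L/\epsilon)+\log(1/\delta)\right).$$

*Proof.* To *examine the column* $x\in[0,1]$, run $\mathrm{Bis}_2((x,0),(x,1))$, and let $Y(x)$ be the set of visited points with $|\hat F_2|\le3\tau$. Then proceed as follows.

1. If some $y\in Y(x)$ has $|\hat F_1(y)|\le\tau$, output $y$.
2. Otherwise, if $\hat F_1(y)<0<\hat F_1(y')$ for some $y,y'\in Y(x)$, output $\mathrm{Bis}_1(y,y')$.
3. Otherwise, report the common sign of $\hat F_1$ on $Y(x)$.

The algorithm examines the columns $0$ and $1$, and then performs $k$ bisection steps in $x$ using the reported signs. If it has produced no output, it holds two columns at distance $2^{-k}$ with negative and positive signs. It picks $y$ and $y'$ from their respective sets $Y$, and outputs $\mathrm{Bis}_1(y,y')$.

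For the analysis, let $y^*(x)$ be the first point of $P_2((x,0),(x,1))$ with $|F_2|\le2\tau$. Such a point exists, because the last point qualifies. Bisecting in $x$ according to the sign of $F_1(y^*(x))$, with zero counted as negative, determines $k+2$ columns, including $0$ and $1$. Let $U$ be the union of the sets $P_2$ over these columns. The test points are $U$ together with all the sets $P_1(y,y')$ for $y,y'\in U$. There are at most $12k^5$ of them, and they do not depend on the sample.

Suppose the sample is accurate on the test points. On each of the $k+2$ columns, Lemma 1 shows that $y^*(x)$ is visited, so $y^*(x)\in Y(x)$. Any reported sign is therefore the sign of $F_1(y^*(x))$. By induction, the algorithm examines only these columns.

Every point of $Y(x)$ has $|F_2|\le4\tau$. Since $F_2$ is monotonic in $\theta_2$, the same bound holds along the segment in step 2. Along the final segment, moving between columns adds at most $L2^{-k}\le\tau$, so $|F_2|\le5\tau$. In all cases the output has $|F_1|\le2\tau$. Hence $\|F(\hat\theta)\|_\infty\le\epsilon$, and (3) gives the sample size. ∎

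### 2.3 Lower Bounds

Each lower bound hides the root behind a secret. One observation reveals most of the secret, which is enough to build a loss with the right mean. Finding the root requires nearly all of it.

#### 2.3.1 From Secrets to Losses

A *$K$-Lipschitz family*, with $K\ge1$, consists of a random secret $S$, a random observation $W$, both with finite range, and a known $K$-Lipschitz map $f_w:\mathbb R^d\to[-1,1]^d$ for each value $w$. We require that $F_S=\mathbb E[f_W\mid S]$ point outward:

$$x_jF_{S,j}(x)\ge0\quad\text{whenever }|x_j|\ge3. \tag{4}$$

The family is *hard for $m$ draws* if every algorithm that receives $m$ copies of $W$, independent given $S$, outputs a point with $\|F_S(x)\|_\infty\le1/5$ with probability at most $1/2$.

**Lemma 2.** *If some $K$-Lipschitz family is hard for $m$ draws and $\epsilon\le\alpha/5$, then $n_d(8K,\epsilon)>(m+1)/(100\epsilon)$.*

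*Proof.* Let $p=10\epsilon\le2\alpha$, and choose $a\in[0,1]$ with $p/2+(1-p)a=\alpha$. A datapoint is a copy of $W$ with probability $p$, and is blank otherwise. Put $x=8\theta-4\cdot\mathbf 1$. Let $\ell_j^0=(1-f_{W,j}(x))/2$ in the first case and $\ell_j^0=a$ in the second. Define

$$\ell_j=\operatorname{clip}\left(\ell_j^0;\ \max\{0,1-8\theta_j\},\ \min\{1,8-8\theta_j\}\right).$$

This loss satisfies (1) and is $8K$-Lipschitz. Given $S$, the mean of $\ell_j^0$ is $\alpha-5\epsilon F_{S,j}(x)$. Clipping raises the loss only where $x_j<-3$ and lowers it only where $x_j>3$. By (4), it moves the mean further from $\alpha$. Therefore $|R_j(\theta)-\alpha|\ge5\epsilon|F_{S,j}(x)|$, and the event in (2) implies $\|F_S(x)\|_\infty\le1/5$.

Suppose $n\le(m+1)/(10p)$. By Markov's inequality, more than $m$ datapoints are nonblank with probability at most $1/10$. An algorithm achieving (2) with $\delta=1/3$ could then be simulated from $m$ draws with success probability at least $2/3-1/10>1/2$, a contradiction. ∎

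#### 2.3.2 One Parameter

The next construction is a bounded, unbiased comparison of two numbers that can be computed when some digits of one number are missing.

**Proposition 4.** *For every integer $D\ge3$, there is a $2^D$-Lipschitz family in dimension one that is hard for $m$ draws whenever $3^{m+1}\le D$. Each $F_S$ is nondecreasing.*

*Proof.* The secret is a uniform string $S\in\{0,1\}^D$. An observation reveals each digit independently with probability $2/3$. For $t\in\{0,1\}^D$, set $h_{D+1}(t)=0$, and for $i=D,\dots,1$ set

$$h_i(t)=\begin{cases}\tfrac12\left(t_i-S_i-h_{i+1}(t)\right)&\text{if digit } i \text{ is revealed and }t_i\ne S_i,\\ h_{i+1}(t)&\text{otherwise.}\end{cases}$$

These values lie in $[-1,1]$ and are functions of the observation. If $t_i\ne S_i$, then

$$\mathbb E\left[h_i(t)\mid S,h_{i+1}(t)\right]=\tfrac13\left(t_i-S_i-h_{i+1}(t)\right)+\tfrac13h_{i+1}(t)=\tfrac13(t_i-S_i).$$

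Apply this at the first digit where $t$ and $S$ differ. Reading strings as binary numbers, we obtain $\mathbb E[h_1(t)\mid S]=\tfrac13\operatorname{sign}(t-S)$.

Place the strings in increasing order at equally spaced nodes of $[-1,1]$, and give node $t$ the value $h_1(t)$. Add nodes at $\pm2$ with values $\pm1$. Let $f_W$ interpolate linearly and be constant beyond $\pm2$. Then $f_W$ is $2^D$-Lipschitz, and $F_S$ is nondecreasing and satisfies (4). Moreover, $|F_S|\le1/5$ only strictly between the two nodes adjacent to $S$. Any output is thus correct for at most two secrets.

After $m$ draws, the number $r$ of digits never revealed is Binomial$(D,3^{-m})$, and those digits are uniform given the observations. The success probability is at most

$$2\,\mathbb E[2^{-r}]=2\left(1-3^{-m}/2\right)^D\le2e^{-3/2}<1/2.\qquad∎$$

#### 2.3.3 Two or More Parameters

In the plane, the secret can be a path with polynomially many pieces. Placing a fixed point at the end of a path is standard in the complexity theory of Brouwer's theorem [HPV89, Pap94, CD09]. Here the algorithm may inspect each sampled function everywhere, so the difficulty has to come from the pieces that no observation contains.

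**Proposition 5.** *For all integers $d,M\ge2$, there is a $CM^2$-Lipschitz family in dimension $d$ that is hard for $m$ draws whenever $8^m\le M^{d/5}/2$.*

The core is the following planar construction. The appendix folds it into $d$ dimensions.

**Lemma 3.** *For every integer $N\ge2$, there is a $CN$-Lipschitz family on $\mathbb R^2=\mathbb C$ with $f_w(x)=x/|x|$ whenever $\|x\|_\infty\ge1$, and with the following property. If $8^m\le N/2$, no algorithm using $m$ draws finds a point with $\|F_S(x)\|_\infty\le1/3$ with probability above $1/2$.*

*Proof.* The secret is a uniformly random directed Hamiltonian path on $\{-N,\dots,N\}$ that starts at $0$. Call its last vertex the sink. An observation retains each of the $2N$ arcs independently with probability $7/8$.

Cut $[-1,1]^2$ into congruent square cells indexed by $\{-N,\dots,N\}^2$. Draw the arc $(i,j)$ as a route of adjacent cells, running horizontally from $(i,i)$ to $(j,i)$ and then vertically to $(j,j)$. Each vertex has at most one outgoing and one incoming arc. Hence each cell meets at most two routes, and each side of a cell is crossed at most once.

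*The maps.* Given a set $w$ of retained arcs, put $f_w(x)=x/|x|$ outside the square and on all uncrossed sides. If a route enters a cell through some side, parametrize that side linearly by $s\in[0,1]$, counterclockwise around the entered cell, and put $f_w(x)=e^{2\pi\mathrm is}x/|x|$ there.

To fill a cell with center $o$, write its points as $o+u(y-o)$, with $u\in[0,1]$ and $y$ on its boundary. If $f_w$ has winding number zero on the boundary, write $f_w(y)=e^{\mathrm i\varphi(y)}$, where $\varphi$ is continuous and lies in $[0,2\pi)$ at the lower left corner. Use the value $e^{\mathrm iu\varphi(y)}$ in that case, and the value $uf_w(y)$ otherwise.

The phase changes at rate at most $CN$ along each side, so $|\varphi|\le C$ and $f_w$ is $CN$-Lipschitz. Also $|f_w|\le1$. The restriction of $f_w$ to a cell depends only on the retained routes meeting that cell.

*The mean.* With no arcs, the winding number is one around cell $(0,0)$ and zero around every other cell. Each crossing transfers one unit of winding to the entered cell. For the complete path $S$, the winding number therefore vanishes around every cell except the sink's diagonal cell. So $|f_S(x)|=1$ outside the interior of that cell.

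At any fixed $x$, we have $f_W(x)=f_S(x)$ with probability at least $3/4$ given $S$. Consequently, outside the interior of the sink's cell, $|F_S(x)|\ge3/4-1/4=1/2$, and hence $\|F_S(x)\|_\infty>1/3$. A successful algorithm thus identifies the sink.

*The posterior.* Let $r\sim\text{Binomial}(2N,8^{-m})$ count the arcs missing from all $m$ draws. The observed arcs divide the vertices into $r+1$ directed subpaths. All Hamiltonian paths from $0$ containing these arcs have the same likelihood. They correspond to the orderings of the $r$ subpaths that do not contain $0$. If $r\ge1$, the sink is therefore uniform on $r$ vertices. The success probability is at most

$$\mathbb E\left[\frac2{r+1}\right]\le\frac{2\cdot8^m}{2N+1}\le\frac12.\qquad∎$$

**Corollary 1.** *For $L\ge C$ and $\epsilon\le\alpha/5$, we have $n_d(L,\epsilon)\ge c\Lambda_d(L)/\epsilon$ and $n_1^\downarrow(L,\epsilon)\ge c/\epsilon$. For $d=1$, the first bound holds even among problems with nonincreasing $R$.*

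*Proof.* Apply Lemma 2 to Proposition 4 with $D=\lfloor\log_2(L/8)\rfloor$, and to Proposition 5 with $M=\lfloor c\sqrt L\rfloor$. In the first case $F_S$ is nondecreasing, and each $f_w$ is constant on each of the two intervals where clipping acts. Hence $R$ is nonincreasing.

For $n_1^\downarrow$, take $W=S$ uniform on $\{-1,1\}$ and $f_w(x)=\operatorname{clip}(x-w;-1,1)$. This family is hard for zero draws and produces nonincreasing losses. ∎

#### 2.3.4 Monotonic Losses

One extra parameter is enough to make any problem monotonic. The construction adapts Smale's embedding of arbitrary dynamics into competitive systems [Sma76].

**Proposition 6.** *For $\epsilon<\alpha$, we have $n_{d+1}^\downarrow((2d+3)L,\epsilon)\ge n_d(L,2\epsilon)$.*

*Proof.* Let $\ell$ be an $L$-Lipschitz loss in dimension $d$ satisfying (1), so that $L\ge1$. Then $u_j\le\ell_j\le v_j$, where $u_j=\max\{0,1-L\theta_j\}$ and $v_j=\min\{1,L(1-\theta_j)\}$. Define

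$$s=L\left(\theta_1+\dots+\theta_d+(d+2)\theta_{d+1}-(d+1)\right),$$

$$\tilde\ell_j=\operatorname{clip}(\ell_j-s;u_j,v_j)\quad(j\le d),\qquad \tilde\ell_{d+1}=\operatorname{clip}(\alpha-s;0,1).$$

The function $s$ increases at rate at least $L$ in every coordinate, so each $\tilde\ell_j$ is nonincreasing in every coordinate. The new loss is $(2d+3)L$-Lipschitz. It satisfies (1): the envelopes $u_j,v_j$ handle $j\le d$, while $s\le-1$ at $\theta_{d+1}=0$ and $s\ge1$ at $\theta_{d+1}=1$.

Suppose all $d+1$ new risks are within $\epsilon$ of $\alpha$. The last one forces $|s|\le\epsilon$. Since $|\tilde\ell_j-\ell_j|\le|s|$, all the original risks are within $2\epsilon$ of $\alpha$. ∎

### 2.4 Guarantees for Monotone Population Risks

The algorithm behind Theorem 2 shrinks a ball around a population root for as long as the data locate that root. All its queries then lie in fixed nets around the root, one net for each of about $\log L$ scales. When the ball can no longer be shrunk, the algorithm has found a direction in which the problem is nearly flat. It fixes the parameter along that direction and restarts on a fresh batch of data, in one dimension fewer. For risk control, this gives the following.

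**Corollary 2.** *Fix $d$, $\alpha$ and $\epsilon\le\alpha/5$. Among $L$-Lipschitz problems satisfying (1) for which $-R$ is a monotone operator, the sample complexity of (2) with $\delta=1/3$ is $\Theta(\log\log L)$ as $L\to\infty$.*

*Proof.* Let $\pi$ be the projection onto $[0,1]^d$, and set $H(x)=\alpha\mathbf 1-R(\pi x)$. By (1), $H_j(x)$ is maximal when $x_j>1$ and minimal when $x_j<0$. Hence $\langle H(x)-H(y),x-\pi x\rangle\ge0$ for all $x,y$. Adding the same inequality with $x$ and $y$ exchanged, and using monotonicity on the cube, shows that $H$ is monotone on $\mathbb R^d$. Apply Theorem 2 to $g(z;x)=(\alpha\mathbf 1-\ell(z;\pi(\sqrt d\,x)))/\sqrt d$, with Lipschitz constant $\sqrt d\,L$ and accuracy $\epsilon/\sqrt d$.

For the lower bound, take the one-dimensional instances of Corollary 1 and append the losses $\ell_j=1-\theta_j$ for $j\ge2$. ∎

### 2.5 Unbounded Losses

Residuals and gradients are often controlled only through their variance. In that model the bounds match in $\epsilon$ as well.

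**Proposition 7.** *Consider $\mathbb R^d$-valued losses with $\operatorname{Var}(\ell_j(Z;\theta))\le\sigma^2$ for all $j$ and $\theta$. Assume $R$ is $L$-Lipschitz, $R_j\ge\alpha$ when $\theta_j=0$, and $R_j\le\alpha$ when $\theta_j=1$. For $\epsilon\le\sigma/5$ and $L/\epsilon\ge C$, the sample complexity of (2) with $\delta=1/3$ is*

$$\asymp\frac{\sigma^2}{\epsilon^2}\,\Lambda_d(L/\epsilon).$$

*Proof.* For the upper bound, repeat Proposition 2 with $F=\alpha\mathbf 1-R$, estimated by medians of means. At a fixed point, each component has error at most $C\sigma\sqrt{\log(1/\gamma)/n}$ with probability $1-\gamma$, for $\gamma\le1/2$ and $n\ge C\log(1/\gamma)$ [LM19].

For the lower bound, take a $K$-Lipschitz family from Proposition 4 or 5 and let $p=25\epsilon^2/\sigma^2$. With probability $p$, the loss is $\alpha\mathbf 1-(5\epsilon/p)f_W(8\theta-4\cdot\mathbf 1)$. Otherwise it is $\alpha\mathbf 1$. Each variance is at most $\sigma^2$, and $R(\theta)=\alpha\mathbf 1-5\epsilon F_S(8\theta-4\cdot\mathbf 1)$ is $40\epsilon K$-Lipschitz. The simulation in Lemma 2 gives $n>(m+1)/(10p)$. With $K=L/(40\epsilon)$, we may take $m+1\ge c\Lambda_d(L/\epsilon)$. ∎

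## 3 Discussion

An exact reference algorithm exists for every continuous loss satisfying (1), yet no sample size gives tight risk control for all such losses. Theorem 1 measures this obstruction. For one parameter it grows so slowly that the practical conclusion is positive: bisection on a single sample handles non-monotonic losses at very little cost. For several parameters the obstruction is larger and survives coordinatewise monotonicity. Operator monotonicity of the population risk reduces it again to $\log\log L$.

Several questions remain. For bounded losses and $\epsilon\ll\alpha$, our lower and upper bounds scale as $1/\epsilon$ and $\alpha/\epsilon^2$, and we have not closed this gap. The power of $d$ in Theorem 2 is not optimized, and its algorithm evaluates the losses at exponentially many points in $d$. Finally, our algorithms find some near-solution. When there are many, selecting the cheapest one is a separate problem.

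## A Additional Proofs

### Proof of Proposition 5

We trade resolution for dimension, in the spirit of the folding of fixed-point problems in [CDT09]. Let $k=\lfloor(d-2)/4\rfloor$, and take the family of Lemma 3 with $N=M^{k+1}\ge M^{d/5}$. We use $2+4k$ real coordinates: a point $x\in\mathbb R^2$, and complex numbers $\zeta_{i,j}$ for $i\in\{1,2\}$ and $1\le j\le k$. Any remaining coordinate $y$ gets the component $\operatorname{clip}(y;-1,1)$.

*An expanding embedding.* Write $e(t)=e^{2\pi\mathrm it}$, and define

$$\Phi(t)=\left(t,\ \big(e(M^jt_i)\big)_{i,j}\right),\qquad t\in\mathbb R^2.$$

With $\Delta=\|t-t'\|_\infty$, we claim that

$$\|\Phi(t)-\Phi(t')\|_\infty\ge\min\{M^k\Delta,\ 1/(2M)\}. \tag{5}$$

This is clear if $k=0$ or $\Delta\ge1/(2M)$. Otherwise, take the largest $j\le k$ with $M^j\Delta\le1/2$, and choose $i$ with $|t_i-t_i'|=\Delta$. Then $j\ge1$ and $|e(M^jt_i)-e(M^jt_i')|\ge4M^j\Delta$. Either $j=k$ or $M^j\Delta>1/(2M)$, which proves (5).

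*The first two components.* We have $\|f_w(t)-f_w(t')\|_\infty\le\min\{CM^{k+1}\Delta,2\}$. By (5), the map $\Phi(t)\mapsto f_w(t)$ is $CM$-Lipschitz.

Also assign the value $x/|x|$ to every $(x,\zeta)$ with $\|x\|_\infty\ge3$. The combined map is $C_1M$-Lipschitz for an absolute constant $C_1\ge1$. Indeed, $f_w(t)=t/|t|$ if $\|t\|_\infty\ge1$, and otherwise $\Phi(t)$ is at distance at least two from the added set.

By McShane's theorem, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend both components in this way and clip them to $[-1,1]$.

*The other components.* Let $\Psi(\zeta)=\min\{1,2|\zeta|\}(\zeta/|\zeta|)^M$, with $\Psi(0)=0$. This map is $CM$-Lipschitz. Put $\zeta_{i,0}=e(x_i)$ and $A=50C_1M$. The two components belonging to $\zeta_{i,j}$ are the real and imaginary parts of

$$A\left(\zeta_{i,j}-\Psi(\zeta_{i,j-1})\right),$$

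each clipped to $[-1,1]$. They do not depend on $w$. The resulting family is $CM^2$-Lipschitz. It satisfies (4), since $|\Psi|\le1$.

*Decoding.* Suppose the new mean has norm at most $1/5$ at $(x,\zeta)$. Then $|\zeta_{i,j}-\Psi(\zeta_{i,j-1})|\le1/A$ for all $i,j$. By induction on $j$, each $\zeta_{i,j}$ is within $1/A$ of the unit circle, and $|\Psi(\zeta_{i,j})|=1$.

Fix $i$ and set $\phi_0=x_i$. We can choose real numbers $\phi_j$ successively so that

$$\zeta_{i,j}/|\zeta_{i,j}|=e(\phi_j),\qquad|\phi_j-M\phi_{j-1}|\le1/(2A).$$

Let $t_i=M^{-k}\phi_k$. Summing a geometric series gives $|M^jt_i-\phi_j|\le1/(2A)$ for $0\le j\le k$. Hence $\|(x,\zeta)-\Phi(t)\|_\infty\le5/A$, and the planar mean satisfies

$$\|F_S(t)\|_\infty\le\frac15+\frac{5C_1M}{A}=\frac3{10}<\frac13.$$

The point $t$ is computed from $(x,\zeta)$ alone, so Lemma 3 completes the proof. ∎

### Proof of Theorem 2

All norms in this proof are Euclidean. We locate roots through Minty's inequality [Min62], and add regularizers successively as in [All18, FSS+19]. Set

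$$\tau=\frac{\epsilon}{240d^{3/2}},\qquad\kappa=20\sqrt d,\qquad T=\left\lceil\log_2\frac{L+1}\tau\right\rceil,$$

and split the sample into $d$ batches of size $n'=\lfloor n/d\rfloor$.

*The algorithm.* Phase $i$ works in an affine subspace $A_i$ of dimension $d-i$. Let $\Pi_i$ be the orthogonal projection onto its direction space, and let $B_i(x,r)$ denote a closed ball in $A_i$. The phase has a center $c_i\in A_i$, a radius $r_i$, and a monotone operator $G_i$ on $A_i$ that equals $\Pi_iF$ plus a known affine map. Initially $A_0=\mathbb R^d$, $c_0=0$, $r_0=1$ and $G_0=F$.

If $i=d$, output the single point of $A_d$, where $G_d=0$. Otherwise, let $s_t=2^{-t}r_i$. For each $t<T$, fix a maximal $(\tau s_t/80)$-separated subset $N_t$ of $A_i$. Then form $\hat G_i$ by replacing $F$ with its average over a fresh batch. Starting from $x_0=c_i$, compute for $t=0,\dots,T-1$ the set

$$V_t=\left\{z\in B_i(x_t,s_t):\ \langle\hat G_i(y),y-z\rangle\ge-\tau\|y-z\|\ \text{ for all }y\in N_t\cap B_i(x_t,2s_t)\right\}.$$

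If $V_t$ is empty, output any point. If its diameter is at most $s_t/2$, choose $x_{t+1}\in V_t$ and continue. If all $T$ steps are completed, output $x_T$.

In the remaining case, choose $a,b\in V_t$ with $\rho=\|a-b\|>s_t/2$, and let $v=(b-a)/\rho$. Start phase $i+1$ with

$$c_{i+1}=\frac{a+b}2,\qquad A_{i+1}=\{x\in A_i:\langle x-c_{i+1},v\rangle=0\},\qquad r_{i+1}=\frac{2\rho}\kappa,$$

$$G_{i+1}(x)=\Pi_{i+1}G_i(x)+\frac{2\kappa\tau}{r_{i+1}}(x-c_{i+1}).$$

*Invariants.* On the accuracy events defined below, we prove two statements by induction on $i$:

1. $G_i$ has a zero $\theta_i$ in $B_i(c_i,r_i)$.
2. The radii $r_0,\dots,r_i$ are nonincreasing, and the balls $K_j=B_j(c_j,4r_j)$ for $j\le i$ are nested.

Both hold for $i=0$. By the second, each regularizer added so far has norm at most $8\kappa\tau$ on $K_i$. Thus $\|G_i\|\le1+8\kappa\tau d\le2$ on $K_i$. Also, $G_i$ has Lipschitz constant at most $L+2\kappa\tau d/r_i\le(L+1)/r_i$.

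*Test points.* Condition on the earlier batches and fix $\theta_i$. The set

$$\bigcup_{t<T}\big(N_t\cap B_i(\theta_i,3s_t)\big)$$

does not depend on the current batch. By a volume comparison, it has at most $T(1+480/\tau)^d$ points.

At a fixed point, the batch average has expected error at most $1/\sqrt{n'}$. By McDiarmid's inequality, its error exceeds $(1+\sqrt{2\log(1/\gamma)})/\sqrt{n'}$ with probability at most $\gamma$. The assumed sample size therefore ensures $\|\hat G_i-G_i\|\le\tau$ at all test points, except with probability $\delta/d$. Assume this holds in every phase.

*Within a phase.* Suppose $\|x_t-\theta_i\|\le s_t$, which is true for $t=0$. Every point used to define $V_t$ is then a test point. Monotonicity gives $\langle G_i(y),y-\theta_i\rangle\ge0$, so $\theta_i\in V_t$. If the phase continues, it follows that $\|x_{t+1}-\theta_i\|\le s_{t+1}$. If it completes all $T$ steps, then $\|G_i(x_T)\|\le(L+1)2^{-T}\le\tau$.

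We next claim that every $z\in V_t$ satisfies

$$\langle G_i(x),x-z\rangle\ge-3\tau\|x-z\|\qquad\text{for all }x\in A_i\text{ with }\|x-z\|\ge s_t/4. \tag{6}$$

By monotonicity along rays from $z$, it suffices to treat $\|x-z\|=s_t/4$. Put $\eta=\tau s_t/80$, and choose $y\in N_t$ within $\eta$ of $(x+z)/2$. Both $x$ and $y$ lie in $B_i(x_t,2s_t)\subseteq K_i$, where $\|G_i\|\le2$. Therefore

$$\begin{aligned}\tfrac12\langle G_i(x),x-z\rangle&\ge\langle G_i(x),x-y\rangle-2\eta\ \ge\ \langle G_i(y),x-y\rangle-2\eta\\&\ge\langle G_i(y),y-z\rangle-6\eta\ \ge\ -2\tau(s_t/8+\eta)-6\eta\ \ge\ -0.35\,\tau s_t.\end{aligned}$$

This proves (6).

*Passing to the next phase.* We have $c_{i+1}\in B_i(c_i,3r_i)$ and $r_{i+1}\le4r_i/\kappa\le r_i/5$, so the second invariant is preserved.

Let $x\in A_{i+1}$ and $u=\|x-c_{i+1}\|$. The distances from $x$ to $a$ and to $b$ lie between $\rho/2$ and $u+\rho/2$. Applying (6) with $z=a$ and with $z=b$ gives

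$$\frac\rho2\,|\langle G_i(x),v\rangle|\le\langle G_i(x),x-c_{i+1}\rangle+3\tau\left(u+\frac\rho2\right). \tag{7}$$

On the sphere $u=r_{i+1}\le\rho/10$, this implies

$$\langle G_{i+1}(x),x-c_{i+1}\rangle\ge4\tau\rho-1.8\tau\rho>0.$$

Brouwer's theorem now gives a zero of $G_{i+1}$ in $B_{i+1}(c_{i+1},r_{i+1})$. (If $A_{i+1}$ is a point, this is immediate.) So the first invariant is also preserved.

*The final error.* For $x\in K_{i+1}$ we have $u\le8\rho/\kappa\le0.4\rho$. Then (7) yields

$$|\langle G_i(x),v\rangle|\le\frac{16}{\kappa}\|\Pi_{i+1}G_i(x)\|+6\tau.$$

Let $q=(1+256/\kappa^2)^{1/2}$. Splitting $G_i(x)$ into its components along $v$ and along $A_{i+1}$, we obtain

$$\|G_i(x)\|\le q\left(\|G_{i+1}(x)\|+8\kappa\tau\right)+6\tau.$$

The output $\hat\theta$ lies in all the balls $K_i$ that were constructed, and $\|G_i(\hat\theta)\|\le\tau$ in the last phase. There are at most $d$ changes of phase, and $q^d\le e^{0.32}<1.4$. Hence

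$$\|F(\hat\theta)\|\le1.4\left(1+d(8\kappa+6)\right)\tau\le240\,d^{3/2}\tau=\epsilon.\qquad∎$$
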